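# Prescribing the Epi-Limits of Lossy Likelihoods under One-Sided Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a stationary ergodic source $(X_n)_{n\ge1}$ and a family $\{Q_\theta\}_{\theta\in\Theta}$ of reproduction laws, let

$$L_n(\theta):=-\frac1n\log Q_\theta(B(X_1^n,D))$$

be the normalized negative logarithm of the lossy likelihood. Harrison showed that under a one-sided mixing condition, $\psi_+$-mixing, the lower epi-limit of $L_n$ is at least a Legendre transform $\Lambda^*_\infty$. We prove a converse. Suppose that each reproduction letter has finite expected distortion and that $D$ lies strictly between the extreme distortion levels. Then any bounded lower semicontinuous functions $h\le f\le g$, with $\inf h$ above the rate-distortion function, occur as $\Lambda^*_\infty$, the lower epi-limit and the upper epi-limit. The family realizing them is continuous, uses a finite alphabet and is exponentially $\psi_+$-mixing. When $\inf h$ is large enough, its mixing coefficients can be kept below $1+\epsilon e^{-Kd}$ for any prescribed $\epsilon,K>0$. In particular, no such bound implies the generalized asymptotic equipartition property or the large deviation principle for sample means.

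## 1 Introduction

Let $B(x_1^n,D)$ be the set of reproduction strings within average distortion $D$ of $x_1^n$. A random codebook drawn from $Q_\theta$ needs about

$$L_n(\theta,D):=-\frac1n\log Q_\theta(B(X_1^n,D)) \tag{1.1}$$

nats per symbol to describe $X_1^n$ to that accuracy. To study the minimizers of (1.1) over a metric space $(\Theta,\nu)$, Harrison (2003) [11] considered the epi-limits

$$\operatorname*{epi\text{-}liminf}_{n\to\infty}L_n(\theta,D):=\lim_{\epsilon\downarrow0}\liminf_{n\to\infty}\inf_{\nu(\theta,\theta')<\epsilon}L_n(\theta',D)$$

and $\operatorname{epi\text{-}limsup}_nL_n$, which has $\limsup$ in place of $\liminf$. For a continuous family that is locally uniformly $\psi_+$-mixing, his Theorem 2.1 states that a certain Legendre transform $\Lambda^*_\infty$ is lower semicontinuous (l.sc.) and that almost surely (a.s.)

$$\Lambda^*_\infty\ \le\ \operatorname*{epi\text{-}liminf}_{n\to\infty}L_n\ \le\ \operatorname*{epi\text{-}limsup}_{n\to\infty}L_n . \tag{1.2}$$

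He obtains equality by assuming that $L_n\to\Lambda^*_\infty$ at sufficiently many points. This pointwise convergence is called the generalized asymptotic equipartition property (AEP).

Proofs of the generalized AEP for broad classes of laws with memory also use *lower* bounds on joint probabilities. See Chi (2001) [4, 5], Dembo and Kontoyiannis (2002) [9] and Harrison (2008) [12]. Lower bounds play the same role in the large deviation theory of decoupled measures [8]. For exact matching, on the other hand, an upper bound suffices, by the subadditive ergodic theorem [7]. So one may ask what more than (1.2) follows from one-sided mixing, especially if the mixing is fast.

Two kinds of examples bear on this question. A mixture of two memoryless laws is $\psi_+$-mixing and can make the first inequality in (1.2) strict. But it is not ergodic, and $L_n$ still converges away from the critical distortion levels. Bryc and Dembo (1996) [3, Example 1] gave an exponentially $\phi$-mixing Markov chain whose empirical measures satisfy no large deviation principle. Dembo and Kontoyiannis [9, Remark 4] cite it as evidence that the hypotheses of the generalized AEP cannot be weakened much. That is the closest earlier result that we know. However, $\phi$-mixing controls differences of probabilities, whereas $\psi_+$-mixing controls ratios, even for exponentially rare events.

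We show that, apart from boundary cases, (1.2) and semicontinuity are the only constraints on the three functions above the rate-distortion bound. This remains so under exponentially fast $\psi_+$-mixing. Section 2 gives the precise statements and some consequences, Sections 3 and 4 give the proofs, and the Appendix establishes three auxiliary results.

## 2 Main Results

The source $(X_n)_{n\ge1}$ is stationary and ergodic with values in a standard space $S$. The reproduction alphabet $T$ is also a standard space, and $\rho:S\times T\to[0,\infty)$ is measurable. We assume throughout that

$$E\rho(X_1,y)<\infty\quad\text{for every }y\in T. \tag{2.1}$$

Let $\rho_n(x_1^n,y_1^n):=n^{-1}\sum_k\rho(x_k,y_k)$ and $B(x_1^n,\Delta):=\{y_1^n:\rho_n(x_1^n,y_1^n)\le\Delta\}$. The extreme distortion levels are

$$D_{\min}:=\inf_{T'\subset T\text{ finite}}E\min_{y\in T'}\rho(X_1,y),\qquad D_{\max}:=\sup_{y\in T}E\rho(X_1,y).$$

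A finite code $\mathcal C\subset T^\ell$ has rate $\ell^{-1}\log|\mathcal C|$ and distortion $E\min_{y\in\mathcal C}\rho_\ell(X_1^\ell,y)$. Let $R(D)$ be the infimum of those $R$ such that, for every $\xi>0$, some code has rate at most $R$ and distortion below $D+\xi$. For $D>D_{\min}$ this is Shannon's rate-distortion function [1].

For a stationary law $Q$ of $(Y_n)_{n\ge1}$, let $\psi_+(Q,d)$ be the least $C$ such that

$$Q(A\cap A')\le C\,Q(A)Q(A')\quad\text{for all }n,\ A\in\sigma(Y_1^n),\ A'\in\sigma(Y_{n+d}^\infty).$$

With $E_\theta$ denoting expectation over $Y\sim Q_\theta$, put

$$\Lambda_\infty(\theta,\lambda):=\limsup_{n\to\infty}\frac1nE\log E_\theta e^{\lambda n\rho_n(X_1^n,Y_1^n)},\qquad \Lambda^*_\infty(\theta,\Delta):=\sup_{\lambda\le0}[\lambda\Delta-\Lambda_\infty(\theta,\lambda)].$$

We drop $\theta$ when there is only one law.

A *continuous finite-alphabet family* consists of stationary laws $Q_\theta$ on a common finite subset of $T$, such that the probability of each word is continuous in $\theta$. If also $\sup_\theta\psi_+(Q_\theta,1)<\infty$, the family satisfies all the standing assumptions of [11].

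**Theorem 2.1.** *Let $D_{\min}<D_-\le D<D_{\max}$. Let $\Theta$ be a separable metric space, and let $h\le f\le g$ be bounded l.sc. functions on $\Theta$ with $\inf h>R(D)$. There are a continuous finite-alphabet family $\{Q_\theta\}$ and constants $C,K,s>0$ such that*

$$\psi_+(Q_\theta,d)\le1+Ce^{-Kd}\qquad\text{for all }\theta\in\Theta,\ d\ge1, \tag{2.2}$$

*and, with probability one, for all $\theta\in\Theta$ and $\Delta\in[D_-,D]$,*

$$\Lambda^*_\infty(\theta,\Delta)=h(\theta)+s(D-\Delta), \tag{2.3a}$$

$$\operatorname*{epi\text{-}liminf}_{n\to\infty}L_n(\theta,\Delta)=\liminf_{n\to\infty}L_n(\theta,\Delta)=f(\theta)+s(D-\Delta), \tag{2.3b}$$

$$\operatorname*{epi\text{-}limsup}_{n\to\infty}L_n(\theta,\Delta)=\limsup_{n\to\infty}L_n(\theta,\Delta)=g(\theta)+s(D-\Delta). \tag{2.3c}$$

At $\Delta=D$ the three functions in (1.2) are exactly $h$, $f$ and $g$. The gaps between them persist over a prescribed interval of distortion levels. For a memoryless law, by contrast, convergence can fail at only one level [12].

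The hypotheses on the triple are nearly necessary. Order and semicontinuity are forced by [11]. We also always have $\Lambda^*_\infty(\theta,D)\ge R(D)$. Indeed, the Legendre transform at each finite block length dominates $R(\cdot)$, by [12, Proposition 1]. Hence $\Lambda_\infty(\theta,\lambda)\le\lambda D-R(D)$ when $\lambda$ is a supporting slope of $R$ at $D$. Among deterministic triples, the theorem therefore omits only those that are unbounded or have $\inf h=R(D)$.

### 2.1 Nearly memoryless families

If the three functions are large enough, the constants in (2.2) can be prescribed too.

**Theorem 2.2.** *Let $D_{\min}<D_-\le D<D_{\max}$ and $\epsilon,K>0$. There is a finite $H$, depending only on these numbers, $\rho$ and the source, with the following property. For $\Theta,h,f,g$ as in Theorem 2.1 with $\inf h\ge H$, its conclusions hold with*

$$\psi_+(Q_\theta,d)\le1+\epsilon e^{-Kd}\qquad\text{for all }\theta\in\Theta,\ d\ge1. \tag{2.4}$$

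Since $H$ does not depend on $g$, the oscillation $g-f$ can be arbitrarily large under (2.4). We cannot take $\epsilon=0$, which would make $Q_\theta$ memoryless. For bounded distortion we also cannot have every $K$ at once.

**Proposition 2.3.** *Let $\rho$ be bounded. Let $Q$ be a stationary law such that for every $K$ there is a $C$ for which (2.2) holds. Then $L_n(\Delta)\to\Lambda^*_\infty(\Delta)$ a.s. for each $\Delta\ne\inf\{\Delta':\Lambda^*_\infty(\Delta')<\infty\}$.*

This proposition is a variant of results of Bryc (1992) [2] and Chi [5]. We include its short proof to show that the exponential scale in Theorem 2.2 is the right one.

### 2.2 Examples

#### 2.2.1 Example: Hamming and squared-error distortion

For fair coin flips with $T=\{0,1\}$ and Hamming distortion, $D_{\min}=0$ and $D_{\max}=1/2$. Take $\Theta$ to be a point. For any compact interval in $(0,1/2)$, Theorem 2.2 gives a binary process satisfying (2.4) for which $L_n(\Delta)$ a.s. diverges at every $\Delta$ in the interval.

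For a real source with finite variance and squared-error distortion, $D_{\min}=0$ and $D_{\max}=\infty$, so every $D>0$ is covered. In both settings Theorem 2.1 gives an exponentially mixing law for which $\liminf L_n(D)$ is arbitrarily close to $R(D)$ while $\limsup L_n(D)$ is arbitrarily large.

#### 2.2.2 Example: sample means

Let $S$ and $\Theta$ be points, $T=\{0,1\}$ and $\rho(x,y)=y$. Then

$$L_n(\Delta)=-\frac1n\log Q\{Y_1+\dots+Y_n\le n\Delta\}.$$

If the sample means satisfied a large deviation principle with some rate function $I$, then $L_n(\Delta)$ would converge at each continuity point of the monotone function $\Delta\mapsto\inf_{x\le\Delta}I(x)$. Theorem 2.2 with $f<g$ gives divergence on an interval. Thus, *for all $\epsilon,K>0$, some stationary binary process satisfies (2.4) although its sample means obey no large deviation principle.*

### 2.3 Applications

#### 2.3.1 Waiting times

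Let $\Theta$ be a point, and let $Y$ be independent of $X$ with the law from Theorem 2.1. Let $\omega_n$ be the least $k$ with $Y_k^{k+n-1}\in B(X_1^n,D)$. Then a.s.

$$\liminf_n n^{-1}\log\omega_n=f,\qquad\limsup_n n^{-1}\log\omega_n=g .$$

This follows by strong approximation, as in [9]. Condition on $X$ and write $p=Q(B(X_1^n,D))$. A union bound shows that $\omega_n\le1/(n^2p)$ has probability at most $n^{-2}$. Next consider $\lceil n^2/p\rceil$ windows whose starting points are $2n$ apart. By Chebyshev's inequality and (2.2), the probability that none matches is at most $n^{-2}+Ce^{-Kn}$. The Borel–Cantelli lemma now gives $\log\omega_n=nL_n(D)+O(\log n)$.

#### 2.3.2 Maximizers of the lossy likelihood

Take $\Theta=[0,1]$, $c>R(D)$, $h(\theta)=c+\theta$ and $f(\theta)=g(\theta)=c+2-\theta$. Then $\Lambda^*_\infty(\cdot,D)$ has its unique minimum at $0$. But $L_n(\cdot,D)$ epi-converges to $f$ on a compact space, so the maximizers of the lossy likelihood converge a.s. to $1$, where $\Lambda^*_\infty$ is largest. The consistency result in [11, Section 2.3.2] thus cannot be derived from the standing assumptions of that paper, even with exponential mixing added.

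## 3 Proof of Theorem 2.1

The process will mostly emit a background letter, interrupted by rare runs of two types. Runs of type 1 are cheap, but their distortion is slightly above $D$. Runs of type 2 are accurate and expensive. The Legendre transform sees only the convex hull of their costs. To reach the ball at a moderate cost, however, a string must contain long runs of both types close together. We charge for this closeness by an amount that varies slowly with the scale. One-sided mixing permits such a repulsion.

### 3.1 Three tools

The results in this subsection are proved in the Appendix. Subwords are always contiguous, and $\mathcal S(k)$ denotes the words of length $k$ in a set $\mathcal S$.

Let $\mathbb A$ be a finite alphabet containing a letter $0$, and let $0<\delta<1$. For a word $w$ with $N(w)$ nonzero letters, put $\sigma(w):=N(w)-\delta|w|$. Prefixes and suffixes are nonempty and may be the whole word. Define

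$$\mathcal U:=\{w:\sigma\le0\text{ on all suffixes}\},\qquad \mathcal P:=\{w:\sigma>0\text{ on all prefixes}\},$$
$$\mathcal U':=\{w:\sigma\le0\text{ on all prefixes}\},\qquad \mathcal P':=\{w:\sigma>0\text{ on all suffixes}\}.$$

Each set contains the empty word $\varnothing$. Cutting at the last minimum, or at the first maximum, of the partial sums of $\sigma$ gives unique factorizations

$$w=pu\quad(p\in\mathcal U,\ u\in\mathcal P),\qquad w=vp'\quad(v\in\mathcal P',\ p'\in\mathcal U'). \tag{3.1}$$

The first tool turns weights on words into mixing measures. It needs no lower bound on the weight of a general concatenation.

**Proposition 3.1.** *Let $\kappa\ge1$, $r>1$ and $0<\beta\le1/2$. Let $V_\theta(w)\ge0$ be continuous in $\theta$, with $V_\theta(\varnothing)=V_\theta(0)=1$. Suppose that for all $\theta$:*

* *(V1) $V_\theta(uv)\le\kappa V_\theta(u)V_\theta(v)$, and $\kappa$ can be omitted if $u$ ends in $0$ or $v$ begins with $0$;*
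* *(V2) $V_\theta(uv)=V_\theta(u)V_\theta(v)$ if $u\in\mathcal U$ or $v\in\mathcal U'$;*
* *(V3) $\sum_{w:\,\sigma(w)>0}|w|\,r^{3|w|}V_\theta(w)\le\beta$.*

*Then there are numbers $q_\theta\in[2/3,1]$ and stationary laws $\hat Q_\theta$ on $\mathbb A^{\mathbb N}$, with word probabilities continuous in $\theta$, such that the weights $W_\theta(w):=q_\theta^{|w|-N(w)}V_\theta(w)$ satisfy*

$$\tfrac49W_\theta(w)\le\hat Q_\theta(w)\le(1+\kappa)^2W_\theta(w), \tag{3.2}$$

$$\sum_{p\in\mathcal U(k)}W_\theta(p)\le1,\qquad\sum_{p\in\mathcal U'(k)}W_\theta(p)\le1\qquad(k\ge0). \tag{3.3}$$

*Moreover, for a constant $C_{r,\kappa}$ depending only on $r$ and $\kappa$,*

$$\psi_+(\hat Q_\theta,d)\le\min\{\kappa(1+\kappa\beta)^4,\ 1+C_{r,\kappa}r^{-d/3}\}\qquad(d\ge1). \tag{3.4}$$

For $y\in T^k$, write $\rho[i,y]:=\sum_{j=1}^k\rho(X_{i+j},y_j)$. The second tool is a standard tilting estimate, with the uniformity that we need.

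**Lemma 3.2.** *Let $\mu_k$ be finite measures on $T^k$ with total mass at least $1$ and $\mu_{k+l}\le\mu_k\times\mu_l$. Assume that $\rho$ is bounded or that $\mu_1$ has finite support. For $t\ge0$ put*

$$Z(i,k,t):=\int e^{-t\rho[i,y]}\,\mu_k(dy),\qquad\Gamma(t):=\lim_{k\to\infty}\frac1kE\log Z(0,k,t).$$

*Then $\Gamma$ is finite and convex. For each $t$, the following hold a.s., uniformly over $i+k\le n$.*

*(a) We have $\log Z(i,k,t)\le k\Gamma(t)+o(n)$, with equality if $i=0$ or $i+k=n$.*

*(b) Suppose that $t>0$ and that $a=-\Gamma'(t)$ exists. If $i=0$ or $i+k=n$, then for each $\zeta>0$*

$$\mu_k\{y:|\rho[i,y]-ka|\le\zeta n\}\ge\exp\{k(\Gamma(t)+ta)-t\zeta n-o(n)\}.$$

A *language* will mean a set $\mathcal L$ of words over a finite subset of $T$ that is closed under subwords and has words of every length. Its distortion

$$D(\mathcal L):=\lim_k k^{-1}E\min_{y\in\mathcal L(k)}\rho[0,y]$$

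exists by superadditivity. Lemma 3.2 applies to the counting measures on $\mathcal L(k)$, and then

$$-tD(\mathcal L)\le\Gamma(t)\le\log|\mathcal L(1)|-tD(\mathcal L). \tag{3.5}$$

By convexity, the one-sided derivatives of $-\Gamma$ decrease to $D(\mathcal L)$ as $t\to\infty$.

**Lemma 3.3.** *Let $\xi>0$ and $E\rho(X_1,y_*)>D$. Let $\mathcal C\subset T^\ell$ be a code with distortion below $D+\xi$. There are a language $\mathcal L$, using only $y_*$ and the letters of $\mathcal C$, and a constant $c_0$ such that $|\mathcal L(k)|\le c_0|\mathcal C|^{k/\ell}$ for all $k$ and $D<D(\mathcal L)<D+\xi$.*

### 3.2 The construction

Put $h_*:=\inf h$ and $G:=\sup g$.

**The background.** Choose $y_*\in T$ with $E\rho(X_1,y_*)>D$. Then choose $M<\infty$ and $\delta\in(0,1)$ with

$$D_0:=E\min\{\rho(X_1,y_*),M\}-\delta M>D.$$

**The two languages.** Choose a finite $T_2\subset T$ and $\gamma>0$ with $E\min_{y\in T_2}\rho(X_1,y)<D_--\gamma$. Let $\mathcal L_2$ consist of all words over $T_2$, and let $\Gamma_2$ be its function from Lemma 3.2. Choose $s_0>0$ so that the one-sided derivatives of $-\Gamma_2$ on $[s_0,\infty)$ are at most $D_--\gamma$. Since $D_0>D$, there is an $s_1$ such that every $s\ge s_1$ satisfies

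$$s':=s-G/\gamma\ge s_0,\qquad s'D_0\ge G+sD,\qquad s\gamma\ge\log|T_2|. \tag{3.6}$$

Put $\eta:=(h_*-R(D))/3$ and $\xi:=\eta/(s_1+1)$. Apply Lemma 3.3 to a code with rate at most $R(D)+\eta$ and distortion below $D+\xi$. Call the resulting language $\mathcal L_1$ and its function $\Gamma_1$.

Fix $s\in[s_1,s_1+1]$ at which both $\Gamma_1$ and $\Gamma_2$ are differentiable. For $\iota=1,2$ define

$$a_\iota:=-\Gamma_\iota'(s),\qquad\alpha_\iota:=sD+\Gamma_\iota(s).$$

Our choices and (3.5) give

$$a_1>D,\qquad a_2\le D_--\gamma,\qquad\alpha_1\ge-\eta,\qquad\alpha_2\ge\log|T_2|. \tag{3.7}$$

**The profiles.** For $m=0,1,\dots$, let $h^{(m)}(\theta):=\inf_{\theta'}[h(\theta')+m\nu(\theta,\theta')]$, and define $f^{(m)}$ and $g^{(m)}$ likewise. These Lipschitz envelopes increase to $h$, $f$ and $g$, and

$$h_*\le h^{(m)}\le f^{(m)}\le g^{(m)}\le G.$$

Consider the piecewise linear path of pairs of functions that equals $(h^{(m)},f^{(m)})$ at time $2m$ and $(h^{(m)},g^{(m)})$ at time $2m+1$. Let $(h_n,F_n)$ be its value at time $\log\log\log(n+16)$. These functions are continuous, $h_*\le h_n\le F_n\le G$, and $h_n\uparrow h$.

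For each $m$ we eventually have $f^{(m)}\le F_n\le g$. There are also subsequences $n_m$ and $n'_m$ along which $F_{n_m}-f^{(m)}$ and $F_{n'_m}-g^{(m)}$ tend to zero uniformly. Hence $\liminf F_n=f$ and $\limsup F_n=g$. The epi-limits are at most these pointwise limits. By continuity of the envelopes, they are at least $f^{(m)}$ and $g^{(m)}$, respectively, for every $m$. So they too equal $f$ and $g$.

To obtain (2.3b) and (2.3c), it therefore suffices to prove that

$$\sup_{\theta\in\Theta}\ \sup_{D_-\le\Delta\le D}|L_n(\theta,\Delta)-F_n(\theta)-s(D-\Delta)|\to0\quad\text{a.s.} \tag{3.8}$$

The differences $h_j-h_n$ and $F_j-F_n$ tend to zero uniformly over $\theta$ and $n^{1/4}\le j\le n$. Consequently, uniformly over $\theta$ and $1\le j,k\le n$,

$$kh_k=kh_n+o(n),\qquad k(F_j-h_j)=k(F_n-h_n)+o(n)\ \text{ if }k\le j^2. \tag{3.9}$$

Both statements are trivial for $k\le\sqrt n$, and otherwise the indices involved exceed $n^{1/4}$.

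**The weights.** Let $\mathbb A$ be the disjoint union of $\{0\}$, a copy of the alphabet of $\mathcal L_1$ and a copy of $T_2$. Regard each $\mathcal L_\iota$ as a set of words over its own copy. Let $\pi:\mathbb A\to T$ send $0$ to $y_*$ and every other letter to its original. We write $\rho[i,w]$ for $\rho[i,\pi(w)]$.

Call a nonempty word in $\mathcal P\cap\mathcal P'$ *heavy*. A heavy word begins and ends with nonzero letters. It remains heavy when nonzero letters are attached at either end. Call a word *legal* if each of its heavy subwords has one of the following forms.

* Type 1: a word of $\mathcal L_1$.
* Type 2: a word of $\mathcal L_2$.
* Type 3: $u0^jv$, where $u\in\mathcal L_1$ and $v\in\mathcal L_2$ are nonempty and $|u|+|v|\le j^2$.

A *run* is a maximal nonempty subword without zeros. Runs are heavy, so in a legal word each run $u$ has a type $\iota(u)\in\{1,2\}$. Two consecutive runs $u,v$ separated by $0^j$ are *linked* if $u0^jv$ is heavy. Put $V_\theta(w):=0$ for illegal $w$. For legal $w$, put

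$$V_\theta(w):=\prod_{\text{runs }u}\tau\, e^{-|u|(h_{|u|}(\theta)+\alpha_{\iota(u)})}\prod_{\text{linked pairs }u0^jv}e^{-(|u|+|v|)(F_j(\theta)-h_j(\theta))}. \tag{3.10}$$

The constant $\tau\in(0,1]$ is chosen next.

### 3.3 Proof: Mixing

We check the hypotheses of Proposition 3.1 with $\kappa=1/\tau$. Continuity in $\theta$ is clear.

For (V1), assume that $ww'$ is legal. Then $w$ and $w'$ are legal. Each linked pair in $w$ or $w'$ extends to a linked pair in $ww'$ with the same gap and with runs at least as long. Distinct pairs have distinct extensions. Since $F_j\ge h_j$, the second product in (3.10) is submultiplicative.

The first product is multiplicative unless the cut divides a run, say into lengths $k$ and $l$. In that case $(k+l)h_{k+l}\ge kh_k+lh_l$, and only one factor $\tau$ is lost. This proves (V1).

For (V2), suppose that $w\in\mathcal U$. A heavy subword of $ww'$ crossing the cut would have a suffix of $w$ as a prefix, which is impossible. So $ww'$ is legal exactly when $w$ and $w'$ are, and its runs and linked pairs are exactly theirs. The case $w'\in\mathcal U'$ is symmetric.

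For (V3), use (3.7) and the bound $|\mathcal L_1(l)|\le c_0e^{l(R(D)+\eta)}$. They show that the possible runs of length $l$ have total weight at most $\tau(c_0+1)e^{-\eta l}$. A word of given length is determined by specifying which run, if any, starts at each position. With $c_1:=(c_0+1)/(e^{\eta/2}-1)$, we get

$$\sum_{|w|=k,\ \sigma(w)>0}V_\theta(w)\le e^{-\eta\delta k/2}\sum_{|w|=k,\ N(w)>0}V_\theta(w)e^{\eta N(w)/2}\le e^{-\eta\delta k/2}\big[(1+c_1\tau)^k-1\big].$$

Take $r:=e^{\eta\delta/12}$. By dominated convergence, (V3) holds with $\beta=1/2$ once $\tau$ is small enough.

Let $Q_\theta$ be the image of $\hat Q_\theta$ under the letterwise map $\pi$. This is a continuous finite-alphabet family. A letterwise map cannot increase $\psi_+$, so (3.4) gives (2.2).

For the rest of this section we suppress $\theta$. The $o(n)$ estimates hold on a single event of probability one, uniformly in $\theta$, in $\Delta\in[D_-,D]$ and in the positions of subwords within $[1,n]$. By (3.2), we may compute with $W$ in place of $\hat Q$.

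### 3.4 Proof: Lower bound

Apply the first factorization in (3.1) to a legal word $w$ of length $n$, and then the second to its factor in $\mathcal P$. This gives

$$w=pcp',\qquad p\in\mathcal U,\quad c\in\mathcal P\cap\mathcal P',\quad p'\in\mathcal U',$$

and $W(w)=W(p)W(c)W(p')$ by (V2). We call $c$ the *core*. It has type 1, 2 or 3, where an empty core counts as type 1.

Any word $b$ with $\sigma(b)\le0$ has at most $\delta|b|$ nonzero letters. The ergodic theorem therefore gives

$$\rho[i,b]\ge\sum_{j=1}^{|b|}\min\{\rho(X_{i+j},y_*),M\}-\delta M|b|\ge D_0|b|-o(n). \tag{3.11}$$

This applies to $p$, to $p'$ and to the gap in a type 3 core.

Let $\Sigma_\iota(t)$ be the sum of $W(w)e^{-t\rho[0,w]}$ over legal words of length $n$ with a core of type $\iota$. Those among these words that $\pi$ maps into $B(X_1^n,\Delta)$ have total weight at most $e^{tn\Delta}\Sigma_\iota(t)$.

To bound $\Sigma_\iota(t)$, fix the lengths of $p$, $p'$ and the pieces of the core. There are at most $(n+1)^4$ choices, and for each choice the sum is bounded by a product of sums over the pieces. By (3.3) and (3.11), $p$ and $p'$ together contribute at most $\exp\{-tD_0(|p|+|p'|)+o(n)\}$. The runs in the core are handled by Lemma 3.2(a).

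**Type 1.** By (3.5), we can fix $t$ with $D_1:=-\Gamma_1(t)/t>D$. Lemma 3.2(a) gives $\rho[i,c]\ge D_1|c|-o(n)$ for all $c\in\mathcal L_1$. Together with (3.11), this yields

$$\rho[0,w]\ge n\min\{D_0,D_1\}-o(n).$$

For large $n$, none of these words reaches the ball.

**Type 2.** Use $t=s'$ from (3.6). The choice of $s_0$ gives $\Gamma_2(s')-\Gamma_2(s)\le(s-s')(\Delta-\gamma)$. Each position in the core contributes to the exponent of $e^{s'n\Delta}\Sigma_2(s')$ at most

$$s'\Delta+\Gamma_2(s')-\alpha_2\le s'\Delta+(s-s')(\Delta-\gamma)-sD=-G-s(D-\Delta).$$

Every other position contributes at most $s'\Delta-s'D_0\le-G-s(D-\Delta)$. Hence

$$e^{s'n\Delta}\Sigma_2(s')\le\exp\{-n[G+s(D-\Delta)]+o(n)\}.$$

**Type 3.** Use $t=s$. Let the core have runs of lengths $k,l$ and a gap of length $j$. These runs are linked, and (3.9) gives

$$kh_k+lh_l+(k+l)(F_j-h_j)=(k+l)F_n+o(n). \tag{3.12}$$

Since $\Gamma_\iota(s)-\alpha_\iota=-sD$, the contribution to $\Sigma_3(s)$ is at most

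$$\exp\{-(k+l)(F_n+sD)-(n-k-l)sD_0+o(n)\}.$$

By (3.6), $sD_0\ge F_n+sD$. Thus

$$\Sigma_3(s)\le\exp\{-n(F_n+sD)+o(n)\}. \tag{3.13}$$

Adding the three cases and using $F_n\le G$, we conclude that

$$L_n(\Delta)\ge F_n+s(D-\Delta)-o(1).$$

### 3.5 Proof: Upper bound

Fix $0<\zeta<\gamma/3$. By (3.7), there is a $\chi\in(0,1)$ with

$$\chi a_1+(1-\chi)a_2=\Delta-3\zeta,$$

and $\chi$ stays away from $0$ and $1$ as $\Delta$ ranges over $[D_-,D]$. Put $j:=\lceil\sqrt n\rceil$, $k:=\lfloor\chi n\rfloor$ and $l:=n-j-k$. Consider the words $u0^jv$ with $u\in\mathcal L_1(k)$, $v\in\mathcal L_2(l)$ and

$$|\rho[0,u]-ka_1|\le\zeta n,\qquad|\rho[k+j,v]-la_2|\le\zeta n.$$

These words are legal. Indeed, a heavy subword either lies within $u$ or $v$, or has the form $u'0^jv'$ with $|u'|+|v'|\le n\le j^2$. By the ergodic theorem, the gap has distortion $o(n)$. The total distortion is thus at most $n(\Delta-\zeta)+o(n)$, and all these words reach the ball for large $n$.

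By Lemma 3.2(b), their number is at least

$$\exp\{k\Gamma_1(s)+l\Gamma_2(s)+sn(\Delta-5\zeta)-o(n)\}.$$

By (3.10), (3.12) and $q_\theta\ge2/3$, each has weight at least

$$\exp\{-nF_n-k\alpha_1-l\alpha_2-o(n)\}.$$

Multiplying gives $L_n(\Delta)\le F_n+s(D-\Delta)+5s\zeta+o(1)$. Letting $\zeta\downarrow0$ completes the proof of (3.8).

### 3.6 Proof: The Legendre transform

Since $\psi_+(Q_\theta,1)<\infty$, the subadditive ergodic theorem identifies $\Lambda_\infty(-t)$ as the a.s. limit of $n^{-1}\log\sum_\iota\Sigma_\iota(t)$, for each $t\ge0$.

Repeating the proof of (3.13) with a single run gives

$$\Sigma_1(s),\ \Sigma_2(s)\le\exp\{-n(h_n+sD)+o(n)\}.$$

As $F_n\ge h_n\uparrow h$, it follows that $\Lambda_\infty(-s)\le-h-sD$.

In the other direction, keep only the words consisting of one run of length $n$ and type $\iota$. For every $t\ge0$, convexity gives

$$\Lambda_\infty(-t)\ge\Gamma_\iota(t)-\alpha_\iota-h\ge-(t-s)a_\iota-sD-h .$$

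Since $a_2\le\Delta\le a_1$, we may replace $a_\iota$ by $\Delta$ in the last expression. Therefore

$$-t\Delta-\Lambda_\infty(-t)\le h+s(D-\Delta),$$

with equality at $t=s$. This proves (2.3a) and completes the proof of Theorem 2.1. $\square$

## 4 Proof of Theorem 2.2

The choices of $y_*$, $M$, $\delta$ and $T_2$ above depend only on $D_-$, $D$, $\rho$ and the source. The values of $\eta$ and $\tau$ and the rate of the code mattered only in checking (V3). So repeat the construction with $\eta=1$, $\tau=1$ and the code $\mathcal C=T_2$ of block length one.

Now $\kappa=1$ and $|\mathbb A|\le2|T_2|+2$. By (3.7), if $h_*\ge H>1$, then $V_\theta(w)\le e^{-(H-1)N(w)}$.

Put $r:=e^{6K}$, and choose $\beta\le1/2$ with $[(1+\beta)^4-1]\,C_{r,1}\le\epsilon^2$. The sum in (V3) is at most

$$\sum_{k\ge1}k\left[r^3(2|T_2|+2)e^{-(H-1)\delta}\right]^k,$$

which is below $\beta$ for large $H$. Bounding a minimum by a geometric mean in (3.4) gives

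$$\psi_+(Q_\theta,d)-1\le\min\{(1+\beta)^4-1,\ C_{r,1}e^{-2Kd}\}\le\epsilon e^{-Kd}.$$

Sections 3.4–3.6 apply without change. $\square$

### 4.1 Proof of Proposition 2.3

Inequality (1.2) gives $\liminf L_n\ge\Lambda^*_\infty$, which settles the levels where $\Lambda^*_\infty$ is infinite. Let $\rho\le M$, and let $\Delta$ be interior to $\{\Lambda^*_\infty<\infty\}$. Apply Lemma 3.2 with $\mu_k$ equal to $\psi_+(Q,1)$ times the $k$th marginal of $Q$. Then $\Gamma(t)=\Lambda_\infty(-t)$, and $\Gamma$ is $M$-Lipschitz.

The concave function $-t\Delta-\Gamma(t)$ attains its maximum at some $t_*\ge0$. If $t_*>0$, choose differentiability points $0<t_1<t_*<t_2$. If $t_*=0$, choose one such point $t_1=t_2>0$. Put

$$b_\iota:=-\Gamma'(t_\iota),\qquad I_\iota:=-\Gamma(t_\iota)-t_\iota b_\iota.$$

There is a $\chi\in[0,1]$ with $\chi b_1+(1-\chi)b_2\le\Delta$, with equality when $t_*>0$. As $t_1,t_2\to t_*$, we have $\chi I_1+(1-\chi)I_2\to\Lambda^*_\infty(\Delta)$.

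Fix a small $\zeta>0$, and put $j:=\lceil\zeta n\rceil$, $k:=\lfloor\chi(n-j)\rfloor$ and $l:=n-j-k$. Let $A$ and $A'$ be the events of Lemma 3.2(b) for the first $k$ positions at $t_1$ and the last $l$ positions at $t_2$. Applying the mixing inequality to $A$ and the complement of $A'$ gives

$$Q(A\cap A')\ge Q(A)\big[Q(A')-(\psi_+(Q,j)-1)\big].$$

Here $Q(A')\ge e^{-O(n)}$, while $\psi_+(Q,j)-1$ decays faster than every exponential in $n$. So eventually $Q(A\cap A')\ge Q(A)Q(A')/2$.

On $A\cap A'$ the average distortion is at most $\Delta+(M+2)\zeta+o(1)$. Let $\zeta\downarrow0$ and then $t_1,t_2\to t_*$. We obtain $\limsup L_n(\Delta')\le\Lambda^*_\infty(\Delta)$ a.s. for every $\Delta'>\Delta$. Finally let $\Delta\uparrow\Delta'$, using continuity of $\Lambda^*_\infty$ inside its domain. $\square$

## A Appendix

### A.1 From weights to measures

The proof uses the ladder factorization of a random walk and the generating-function method of renewal theory [10]. Splitting words into a core and two boundary pieces of small total weight is also the idea behind the decompositions of Climenhaga and Thompson (2012) [6].

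*Proof of Proposition 3.1.* We suppress $\theta$. For a set $\mathcal S$ of words, write $W(\mathcal S)$ for its total weight and $\mathcal S[z]:=\sum_{w\in\mathcal S}W(w)z^{|w|}$.

**Normalization.** Let $\mathcal E:=\mathcal P\mathbb A\setminus\mathcal P$ and $\mathcal E':=\mathbb A\mathcal P'\setminus\mathcal P'$. Repeatedly removing the shortest prefix with $\sigma\le0$ shows that $\mathcal U$ consists exactly of the concatenations of words of $\mathcal E$, each in a unique way. The same holds for $\mathcal U'$ and $\mathcal E'$.

Each word of $\mathcal E$ is $u0$ with $u\in\mathcal P$, and $V(u0)=V(u)$ by (V2). Also $0\in\mathcal E$. So for $0\le q\le1$, (V3) gives

$$q\le W(\mathcal E)\le q(1+\beta).$$

The series $W(\mathcal E)$ converges uniformly in $(q,\theta)$ and increases in $q$ with slope at least $1$. Hence $W(\mathcal E)=1$ has a unique solution $q_\theta\in[2/3,1]$, and this solution is continuous in $\theta$. The resulting $W$ still satisfies (V1)–(V3).

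**The measure.** Define

$$\Phi(w):=\sum_{v\in\mathcal P'}W(wv),\qquad\Psi(w):=\sum_{u\in\mathcal P}\Phi(uw).$$

By (V1) and (V3), these series converge locally uniformly in $\theta$, and

$$W(w)\le\Psi(w)\le(1+\kappa\beta)^2W(w). \tag{A.1}$$

The set $\mathcal P\mathbb A$ is the disjoint union of $\mathcal P\setminus\{\varnothing\}$ and $\mathcal E$. By (V2), $\sum_{e\in\mathcal E}\Phi(ew)=\Phi(w)$. Thus $\sum_{a\in\mathbb A}\Psi(aw)=\Psi(w)$.

The mirror computation gives

$$\sum_{a\in\mathbb A}\Phi(wa)=\Phi(w)+(W(\mathcal E')-1)W(w).$$

Sum this over $w\in\mathcal P$ and compare with $\sum_a\Psi(a)=\Psi(\varnothing)$. It follows that $W(\mathcal E')=1$. Therefore

$$\sum_a\Phi(wa)=\Phi(w),\qquad\sum_a\Psi(wa)=\Psi(w). \tag{A.2}$$

With $c:=1/\Psi(\varnothing)$, the numbers $\hat Q(w):=c\Psi(w)$ define a stationary law and are continuous in $\theta$.

By (V2), $W(\mathcal U(k))$ is the probability of a renewal at time $k$ when words are drawn independently from $\mathcal E$ with law $W$. The same applies to $\mathcal U'$ and $\mathcal E'$, which proves (3.3). Together with (V2) and (V3), this shows that for all $k$ and $l\ge0$

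$$W\{w:\ |w|=k,\ \text{and }|u|>l\text{ or }|v|>l\text{ in (3.1)}\}\le2\beta r^{-3l}. \tag{A.3}$$

**The constant $c$.** Put $j_k:=W\{e\in\mathcal E:|e|>k\}$ and $J(z):=\sum_{k\ge0}j_kz^k$. By (V3), $J$ and $\mathcal P'[z]$ are analytic for $|z|<r^3$, and

$$|J(z)-1|\le\beta,\qquad|\mathcal P'[z]-1|\le\beta\qquad(|z|\le r). \tag{A.4}$$

By (A.2) and (V2),

$$\sum_{u\in\mathcal P(k)}\Phi(u)=\sum_{u\in\mathcal P(k+1)}\Phi(u)+W(\mathcal E(k+1))\,\Phi(\varnothing).$$

Induction shows that the left side is $j_k\Phi(\varnothing)$. Summing over $k$ gives

$$1/c=J(1)\,\mathcal P'[1]\in[1,(1+\beta)^2]. \tag{A.5}$$

Now (A.1) implies (3.2). With (V1), it also gives

$$\hat Q(ab)\le\kappa(1+\kappa\beta)^4\hat Q(a)\hat Q(b)\qquad\text{for all words }a,b. \tag{A.6}$$

**A renewal estimate.** Let $\mathcal M:=\mathcal U\cap\mathcal U'$. We claim that

$$|W(\mathcal M(k))-c|\le C_rr^{-k}, \tag{A.7}$$

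where $C_r$ depends only on $r$.

By the second factorization in (3.1), $\mathcal U\subset\mathcal P'\mathcal M$. Also, each word of $\mathcal P'\mathcal M$ has a unique expression $vm$ with $v\in\mathcal P'$ and $m\in\mathcal M$, and its weight is $W(v)W(m)$. Put $\mathcal R:=\mathcal P'\mathcal M\setminus\mathcal U$. For $|z|<1$,

$$\mathcal P'[z]\,\mathcal M[z]=\frac1{1-\mathcal E[z]}+\mathcal R[z]=\frac1{(1-z)J(z)}+\mathcal R[z].$$

Suppose that $vm\in\mathcal R(k)$. Its factor $u\in\mathcal P$ in (3.1) is a suffix with $\sigma(u)>0$. Since $m\in\mathcal U$, we have $|u|>|m|$, so $|u|$ or $|v|$ exceeds $k/2$. By (A.3), $W(\mathcal R(k))\le r^{-3k/2}$.

It follows from (A.4) and (A.5) that

$$\mathcal M[z]-\frac c{1-z}=\frac1{1-z}\left(\frac1{J(z)\mathcal P'[z]}-c\right)+\frac{\mathcal R[z]}{\mathcal P'[z]}$$

extends analytically to a neighborhood of $\{|z|\le r\}$. On $|z|=r$ its modulus is at most $5/(r-1)+2/(1-r^{-1/2})$. Cauchy's estimate proves (A.7).

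**The mixing rate.** Fix words $a,b$ and $n\ge1$. We bound $\sum_{|w|=n}\hat Q(awb)$. Call $w$ *regular* if its factors $u$ and $v$ in (3.1) both have length at most $n/3$.

A regular word is $w=vmu$ with $m\in\mathcal M$ and $|m|\ge n/3$. The word $m$ begins and ends with $0$. For $u_0\in\mathcal P$ and $v_0\in\mathcal P'$, (V1) therefore gives

$$W(u_0awbv_0)\le W(u_0av)\,W(m)\,W(ubv_0).$$

Summing over $m$ and then over $u_0,v,u,v_0$, and using (A.7), we obtain

$$\sum_{w\text{ regular}}\hat Q(awb)\le c\,\Psi(a)\Psi(b)\sup_{k\ge n/3}W(\mathcal M(k))\le\big(1+\tfrac94C_rr^{-n/3}\big)\hat Q(a)\hat Q(b).$$

By (A.3), the remaining words have total weight at most $r^{-n}$. By (3.2) and (V1), they contribute at most

$$(9/4)^2\kappa^2(1+\kappa)^2r^{-n}\hat Q(a)\hat Q(b).$$

These bounds and (A.6) extend from words to events by additivity and approximation. Since $\psi_+$ is nonincreasing in $d$, taking $n=d-1$ for $d\ge2$ proves (3.4). $\square$

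### A.2 Tilting and coding

*Proof of Lemma 3.2.* Put $z(i,k):=\log Z(i,k,t)$, with $z(i,0):=0$. This process is subadditive and satisfies $z(i,k)\le Ak$, where $A:=\log\mu_1(T)\ge0$. It is bounded below by $-t$ times an ergodic sum of an integrable function. Hence $\Gamma$ exists and is finite. It is convex as a limit of convex functions.

Fix $m$. Cut an interval into blocks of length $m$ and two short ends, and average over the $m$ possible offsets. This gives

$$z(i,k)\le\frac1m\sum_{j=i}^{i+k-m}z(j,m)+2Am.$$

By the ergodic theorem, the right side is $k\,Ez(0,m)/m+o(n)$, uniformly over $i+k\le n$. Letting $m\to\infty$ proves the inequality in (a). Equality for $i=0$ follows from the subadditive ergodic theorem. For $i+k=n$, use $z(i,k)\ge z(0,n)-z(0,i)$.

For (b), consider the probability measure proportional to $e^{-t\rho[i,y]}\mu_k(dy)$. By (a) and Markov's inequality, for rational $\epsilon\in(0,t)$ it gives the event $\pm(\rho[i,y]-ka)>\zeta n$ probability at most

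$$\exp\{k[\Gamma(t\mp\epsilon)-\Gamma(t)\mp\epsilon a]-\epsilon\zeta n+o(n)\}.$$

For small $\epsilon$ the bracket is at most $\epsilon\zeta/2$, so both probabilities tend to zero. The set in (b) thus eventually carries at least half of $Z(i,k,t)$. On that set the integrand is at most $e^{-t(ka-\zeta n)}$, and (b) follows. $\square$

*Proof of Lemma 3.3.* Fix an integer $m$. For $0\le j\le m$, form all blocks consisting of $m-j$ words of $\mathcal C$ followed by $j\ell$ copies of $y_*$. Let $\mathcal L^j$ be the set of subwords of concatenations of such blocks. Counting offsets gives $|\mathcal L^j(k)|\le m\ell\,|\mathcal C|^{k/\ell+2}$. Also

$$D(\mathcal L^0)<D+\xi,\qquad D(\mathcal L^m)=E\rho(X_1,y_*)>D.$$

For $j<m$, any word of $\mathcal L^j(k)$ can be turned into a word of $\mathcal L^{j+1}(k)$ by replacing at most $k/m+2\ell$ letters with $y_*$. So for every $A>0$,

$$D(\mathcal L^{j+1})\le D(\mathcal L^j)+A/m+E(\rho(X_1,y_*)-A)^+.$$

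Choose $A$, and then $m$, so that the last two terms sum to less than $\xi$. The first $j$ with $D(\mathcal L^j)>D$ gives the required language. $\square$
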